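# Structured Prediction beyond Loss-Decoding Compatibility: Optimal Rates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-min margin Markov networks (M⁴N) come with an excess risk bound of order $B/\sqrt n$, where $B$ is the RKHS norm of the embedded Bayes predictor. The bound requires the loss to be affine in the output embedding. We determine how far this requirement can be relaxed. Consider a loss that is a monotone function, of degree $r$, of the set of mispredicted parts, such as the $r$-gram loss on sequences. Every way of making it affine, with any kernel, raises the M⁴N bound to at least order $B^r/\sqrt n$. We construct a polynomial-time estimator with excess risk $\tilde O(B^{\max(r,2)/2}/\sqrt n)$ for every bounded kernel and every input distribution. For $r\le2$ this is minimax optimal up to a logarithm. For $r\ge3$ the exponent is optimal among polynomial-time learners under the noisy XOR hypothesis, although exhaustive search attains $B/\sqrt n$. The main tool is a dimension-free bound on the Rademacher complexity of a sum-of-squares relaxation.

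## 1. Introduction

A structured prediction is described part by part, but it is often scored on several parts at once. A tagger may be charged for each wrong trigram, and a multi-label classifier for each label set that is not exactly right. Suppose that every part of the best predictor is a simple function of the input. How many examples does an efficient algorithm need for such a loss?

Nowak-Vila et al. (2020) address this question when the loss is affine in the output embedding $\varphi$, a condition they call loss-decoding compatibility. Their M⁴N estimator targets the Bayes predictor $f^\star$ directly. Their Theorem 3.4 bounds its excess risk by a multiple of $B/\sqrt n$, where $B=\|\varphi(f^\star)\|_{\mathcal G}$, and assumes no smoothness of the conditional distribution of the labels.

Later work gave linear comparison inequalities for polyhedral surrogates (Frongillo & Waggoner, 2021) and for smooth ones (Cao et al., 2025). Least-squares surrogates also cover general losses (Ciliberto et al., 2020). To obtain a rate from these methods one assumes that the surrogate minimizer has small norm. For a higher-order loss, that norm can be much larger than the norms of the parts of $f^\star$.

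In this paper we keep the assumption on the parts and drop compatibility. For the losses of degree $r$ in Example 2.2, the worst-case rates are as follows, up to factors $B^{o(1)}$ and logarithms of $n$.

| | $r=1$ | $r=2$ | $r\ge3$ |
|---|---|---|---|
| M⁴N bound, best kernel and embedding (at least) | $B/\sqrt n$ | $B^2/\sqrt n$ | $B^r/\sqrt n$ |
| Polynomial time | $B/\sqrt n$ | $B/\sqrt n$ | $B^{r/2}/\sqrt n$ |
| Unlimited time | $B/\sqrt n$ | $B/\sqrt n$ | $B/\sqrt n$ |

Only the polynomial-time lower bound for $r\ge3$ is conditional. It concerns sample sizes polynomial in $B$. Our contributions are these:

- We show in Proposition 2.3 that no choice of kernel or compatible embedding brings the M⁴N bound below order $B^r/\sqrt n$.
- We bound the Rademacher complexity of a moment relaxation over an arbitrary RKHS in Theorem 3.2, for both odd and even degrees. This gives the polynomial-time rate in Theorem 3.3. Theorem 3.4 trades time for samples.
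- We prove the matching lower bounds in Proposition 4.1 and Theorem 4.3.

Our techniques build on tensor completion and on the refutation of XOR formulas. Section 5 says what is borrowed.

## 2. Direct Classifiers and Higher-Order Losses

### 2.1. Setting

Let $\mathcal Y$ be finite, let $\rho$ be a distribution on $\mathcal X\times\mathcal Y$, and let $f^\star$ minimize $\mathcal E(f)=\mathbb E\,L(f(x),y)$. Fix an embedding $\varphi:\mathcal Y\to[-1,1]^k$ and a scalar kernel with $K(x,x)\le1$. The space $\mathcal G$ consists of $k$-tuples of functions in its RKHS, with $\|g\|_{\mathcal G}^2=\sum_j\|g_j\|^2$.

We write $\|\varphi(f)\|_{\mathcal G}$ for the least norm of a $g$ equal to $\varphi\circ f$ almost surely. The class $\mathcal D(B)$ contains the distributions having a Bayes predictor with $\|\varphi(f^\star)\|_{\mathcal G}\le B$. Throughout, $B\ge1$ and $n\ge2$.

A *learner* is a randomized algorithm that knows $K$ and $B$, receives $n$ independent examples and a test input $x$, and returns $\hat f(x)\in\mathcal Y$.

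**Definition 2.1 (Order of a loss).** The loss has order at most $r$ if
$$L(z,y)=c_0(y)+\sum_{\alpha\in\mathcal A}c_\alpha(y)\,\varphi(z)^\alpha, \tag{1}$$
where $\mathcal A$ is a set of multi-indices with $1\le|\alpha|\le r$. We set
$$\|L\|=\sum_{\alpha\in\mathcal A}\max_y|c_\alpha(y)|,\qquad \mathcal M_L=\operatorname{hull}\{(\varphi(z)^\alpha)_{\alpha\in\mathcal A}:z\in\mathcal Y\},\qquad \bar r=\max(r,2).$$

Compatible losses, $L(z,y)=\varphi(z)^\top A\varphi(y)+a$, have order one. If $\varphi$ is injective, every loss has finite order.

**Example 2.2 (Mistake-set losses).** Let $\mathcal Y=[R]^M$ with $R\ge2$, and take the unary embedding $\varphi_{m,u}(z)=1(z_m=u)$. Let $h:\{\pm1\}^M\to\mathbb R_+$ be nonincreasing in each coordinate and vanish exactly at $(1,\dots,1)$. Define
$$L(z,y)=h\big((2\varphi_{m,y_m}(z)-1)_{m\le M}\big).$$
The *degree* $r$ of this loss is the degree of the multilinear polynomial $h$, and its order is at most $r$.

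The Hamming loss has degree 1 and the exact-match loss has degree $M$. The fraction of windows of length $r$ that contain a mistake, called the $r$-gram loss, has degree $r$. For this loss $\|L\|=R^r$, and $\mathcal M_L$ is the marginal polytope of a chain.

### 2.2. The Cost of Restoring Compatibility

A mistake-set loss becomes compatible if $\varphi$ is replaced by the vector $\psi$ of its monomials of degree at most $r$. With the kernel $((1+K)/2)^r$, the norm of $\psi(f^\star)$ is then $O(B^r)$. One might hope that another embedding or kernel does better.

For $L(z,y)=\psi(z)^\top A\psi(y)+a$ and a vector-valued RKHS $\mathcal G'$ with kernel $K'$, the M⁴N bound is $2C\,\mathsf N\sqrt{\log(1/\delta)/n}$. Here $C\ge1$ is the comparison constant and
$$\mathsf N=\kappa\,\|A\|\,\max_y\|\psi(y)\|_2\,\|\psi(f^\star)\|_{\mathcal G'},\qquad \kappa^2=\sup_x\operatorname{Tr}K'(x,x).$$

All our lower bounds use $\mathcal X=\mathbb N^r$ with the linear kernel on categorical features,
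$$K_0(x,x')=\frac1{r+1}\Big(1+\sum_{m\le r}1(x_m=x'_m)\Big). \tag{2}$$
For an integer $D$, put $B_D^2=(r+1)MD$.

**Proposition 2.3 (Limit of the M⁴N bound).** *For every mistake-set loss of degree $r$ there is $\beta>0$ with the following property. For every $D\ge r$, every compatible $(\psi,A,a)$ and every $\mathcal G'$, some distribution in the class $\mathcal D(B_D)$ of the kernel $K_0$ has a unique Bayes predictor and*
$$\mathsf N\ \ge\ \beta\binom Dr^{1/2}=\Omega(B_D^{\,r}).$$

The proof is in Appendix C.2. The proposition limits the guarantee, and does not itself bound the risk of the M⁴N estimator from below.

## 3. Moment Relaxation Estimator

A lifted kernel forgets that the coordinates of $\psi(f^\star)$ are products of bounded functions. We retain this information through a moment relaxation (Lasserre, 2001).

Let $x_1,\dots,x_N$ have Gram matrix $\mathbf K$. Introduce an $N\times k$ array $\theta$ of indeterminates, whose row $\theta_i$ stands for $\varphi(f(x_i))$. The *constraint polynomials* are
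$$1-\theta_{ij}^2\qquad\text{and}\qquad B^2-\theta_{\cdot j}^\top(\mathbf K+I)^{-1}\theta_{\cdot j},\qquad i\le N,\ j\le k. \tag{3}$$
Let $\mathcal P$ be the set of linear functionals $\tilde E$ on polynomials of degree at most $2r$ such that $\tilde E1=1$ and $\tilde E[p^2\pi]\ge0$. Here $\pi$ is 1 or a constraint polynomial, and $p$ is any polynomial with $\deg(p^2\pi)\le2r$. For a label $y_i$, put
$$L_i(\theta)=c_0(y_i)+\sum_{\alpha\in\mathcal A}c_\alpha(y_i)\,\theta_i^\alpha.$$

**Definition 3.1 (Estimator).** Let $n_0=\lceil n/2\rceil$ and $N=2n_0$. To predict at $x$:

1. Put $n_0$ training examples in positions $1,\dots,n_0$. Put $x$ in a uniformly random position $J\in\{n_0+1,\dots,N\}$, and other training inputs in the remaining positions.
2. Minimize $\sum_{i\le n_0}\tilde E L_i$ over $\tilde E\in\mathcal P$, subject to $(\tilde E\theta_i^\alpha)_{\alpha\in\mathcal A}\in\mathcal M_L$ for all $i\le N$. The solver is not told $J$.
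3. Return a random $z\in\mathcal Y$ with $\mathbb E\,\varphi(z)^\alpha=\tilde E\theta_J^\alpha$ for all $\alpha\in\mathcal A$.

### 3.1. Complexity of the Relaxation

**Theorem 3.2 (Rademacher complexity).** *Fix any inputs $x_1,\dots,x_N$ and weights $\omega_i\in[-1,1]$. Let $\xi_i=\omega_i\sigma_i$, with independent uniform signs $\sigma_i$. Put $d=2B^2$ and $\Lambda=1+\log(2N^r)$. For $1\le|\alpha|\le r$,*
$$\mathbb E\sup_{\tilde E\in\mathcal P}\Big|\sum_i\xi_i\,\tilde E\theta_i^\alpha\Big|\ \le\ 14\sqrt{N\Lambda\,d^{\bar r/2}}.$$

*Sketch of the proof.* Split the monomial into two halves and at most one leftover factor, and whiten the features of each piece. Cauchy–Schwarz removes the leftover factor, and decoupling leaves a matrix series $\sum_i\xi_iA_i$. For arbitrary inputs its operator norm can be too large. We therefore bound the series in the semidefinite order by a combination of $\sum_iA_i^2$ and the identity. The constraints $\theta_{ij}^2\le1$ control the first term under $\tilde E$, and the norm constraints control the second. Appendix A gives the full proof.

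### 3.2. Generalization

**Theorem 3.3 (Generalization bound).** *Let $L$ have order at most $r$ and let $\rho$ be arbitrary. Let $f$ satisfy $\varphi\circ f=g$ almost surely, with $\max_j\|g_j\|\le B$. The estimator of Definition 3.1 satisfies*
$$\mathbb E\,\mathcal E(\hat f)-\mathcal E(f)\ \le\ 56\,\|L\|\,(2B^2)^{\bar r/4}\sqrt{\frac{1+\log(2(n+1)^r)}{n}}.$$
*In particular, its expected excess risk on $\mathcal D(B)$ is $\tilde O(B^{\bar r/2}/\sqrt n)$.*

The predictor $f$ need not be Bayes optimal, and no comparison constant appears. Since only the norms of individual coordinates enter, the bound for the $r$-gram loss does not depend on the sequence length.

### 3.3. Computation

**Polynomial time.** Step 2 is a semidefinite program of size $(nk)^{O(r)}$ with additional constraints in $\mathcal M_L$. For fixed $r$ it is tractable whenever linear optimization over $\mathcal M_L$ is, as for chains. The same holds for the convex decomposition in step 3.

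Finite precision causes no difficulty. All moments lie in $[-1,1]$. The uniform law on $[-(2N)^{-1/2},(2N)^{-1/2}]^{Nk}$ satisfies the matrix inequalities defining $\mathcal P$ with inverse-polynomial slack. Mixing an exponentially small multiple of it into the output of the ellipsoid method gives an exact element of $\mathcal P$. Its suboptimality and the distance of its moments from $\mathcal M_L$ are exponentially small, and both enter the proof of Theorem 3.3 additively.

**Using more time.** Define $\mathcal P_\ell$ like $\mathcal P$, with degree $2r\ell$ and with $\pi$ ranging over products of constraint polynomials. Its size is $(nk)^{O(r\ell)}$.

**Theorem 3.4 (Time against samples).** *In the setting of Theorem 3.3, the following hold with a constant $c_r$ depending only on $r$.*

*(i) If $r$ is even and $1\le\ell\le B^2$ is an integer, using $\mathcal P_\ell$ gives the bound $c_r\|L\|\sqrt{B^r\ell^{1-r/2}\log(n)/n}$.*

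*(ii) For every $r$, exhaustive search over the arrays $\theta_i=\varphi(z_i)$ that make (3) nonnegative gives the bound $c_r\|L\|B/\sqrt n$.*

Both theorems are proved in Appendix B.

## 4. Lower Bounds

Fix a mistake-set loss of degree $r$ and the kernel (2). On one-hot encodings of the inputs, a Gaussian kernel of fixed bandwidth dominates a multiple of $K_0$. The results therefore hold for it as well, with different constants.

**Proposition 4.1 (Statistical lower bound).** *There is $c>0$, depending only on the loss, such that for $2\le D\le n$ every learner has expected excess risk at least $cB_D/\sqrt n$ on some distribution in $\mathcal D(B_D)$.*

Together with Theorem 3.3, this settles $r\le2$ up to a logarithm. Higher degrees need a computational assumption.

An *$r$-XOR equation* is a pair $(x,t)$, where $x$ is a uniform $r$-tuple of distinct elements of $[D]$ and $t\in\{\pm1\}$. In the null model, $t$ is uniform and independent of $x$. In the planted model with bias $\varepsilon$, a uniform secret $w\in\{\pm1\}^D$ is drawn once, and
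$$\mathbb E[t\mid x,w]=\varepsilon w_x,\qquad w_x=\prod_{m\le r}w_{x_m}.$$
The equations are independent given the secret.

**Hypothesis 4.2 (Noisy XOR).** Let $r\ge3$ and $\delta>0$. Let $T=T(D)$ be polynomially bounded, and let $\varepsilon=\varepsilon(D)\le1/2$ satisfy $T\varepsilon^2\le D^{r/2-\delta}$. Then no polynomial-time test, given $T$ equations, is correct with probability at least $2/3$ under both models for all large $D$.

The case of constant bias is the usual sparse parity assumption, going back to Feige (2002) and Alekhnovich (2003). It is supported by sum-of-squares lower bounds (Kothari et al., 2017). Bresler & Harbuzova (2026) study general biases and review the evidence for them.

**Theorem 4.3 (Computational lower bound).** *Let $r\ge3$, $\delta\in(0,1)$ and $a\ge r-\delta$. Under Hypothesis 4.2, no polynomial-time learner satisfies*
$$\sup_{\rho\in\mathcal D(B)}\ \mathbb E\,\mathcal E(\hat f)-\mathcal E(f^\star)\ \le\ \frac{B^{r/2-\delta}}{\sqrt n},\qquad n=\lceil B^a\rceil,$$
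*for all large $B$. This remains true for distributions with a unique Bayes predictor. For $a=r-\delta$, only the case $\varepsilon=1/2$ of the hypothesis is used.*

The constant-bias hypothesis alone therefore rules out any smaller exponent of $B$ in Theorem 3.3. The learner is unrestricted apart from its running time, and need not use a surrogate or a linear decoder. The proofs are in Appendix C.

## 5. Comparison with Tensor Completion and Refutation

**Closest results.** For the categorical kernel $K_0$, a monomial of $\varphi(f)$ behaves like a low-rank tensor. Order two is then matrix prediction, where semidefinite methods are nearly optimal (Hazan et al., 2012; Christiano, 2014).

Barak & Moitra (2016) obtained the sample size $\tilde O(D^{r/2})$ for noisy tensor completion under uniform sampling. They bounded the Rademacher complexity of a sum-of-squares relaxation and linked its limits to XOR. We follow that plan. Rakhlin & Sridharan (2015) also use such relaxations for prediction without rounding to a single global solution. Our reduction follows the pattern of Daniely et al. (2013), arranged so that the planted predictor is Bayes optimal for the given loss.

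**Arbitrary inputs.** For $K_0$ and arbitrary inputs, Theorem 3.2 refutes XOR formulas with an arbitrary hypergraph and random signs. Such refutations are due to Abascal et al. (2021), Guruswami et al. (2022) and Hsieh et al. (2023). For odd $r$, those proofs decompose the hypergraph according to which variables its edges share. A general RKHS has no such combinatorial structure, and our proof uses none.

In this special case, Theorem 3.2 certifies bias at most $\varepsilon$ from $\tilde O(D^{r/2}/\varepsilon^2)$ equations. The odd-order bounds in those papers have a higher power of $1/\varepsilon$. Schmidhuber & Hastings (2026) give sharp results for random hypergraphs.

**Borrowed steps.** Regularized whitening is used for matrix completion by Foygel et al. (2011) and Ledent et al. (2021). The Cauchy–Schwarz step for odd order goes back to Friedman et al. (2005), and Ge & Ma (2015) combine it with decoupling for random vectors. Our variance offset is a non-diagonal version of the reweighting of Hsieh et al. (2023). Theorem 3.4(i) adapts the hierarchies of Wein et al. (2019) and Hastings (2020).

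## 6. Conclusion

For mistake-set losses, the rate $B/\sqrt n$ extends in polynomial time from affine to quadratic losses, up to a logarithm. Under the noisy XOR hypothesis it extends no further, and each additional degree costs a factor $\sqrt B$.

Our estimator solves a semidefinite program for each prediction, so it establishes a rate without being a practical replacement for M⁴N. It remains open to reach that rate with a single training run, and to prove Theorem 3.4(i) for all odd orders.

## Organization of the Appendix

- **A.** Complexity of the relaxation: Theorem 3.2.
- **B.** Generalization bounds: Theorems 3.3 and 3.4.
- **C.** Lower bounds: Propositions 2.3 and 4.1, and Theorem 4.3.

## A. Complexity of the Relaxation

### A.1. Notation and Tools

Write $p\le_tp'$ if $p'-p$ is a sum of terms $s^2\pi$ of degree at most $t$, where $s$ is a polynomial and $\pi$ is 1 or a polynomial in (3). For $t\le2r$ this implies $\tilde Ep\le\tilde Ep'$ on $\mathcal P$.

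If $p$ is a sum of squares of degree at most $t$ and $p'\le_{t'}c'$, multiplying the certificate by $p$ gives
$$pp'\le_{t+t'}c'p. \tag{4}$$
Thus constant upper bounds on sums of squares can be multiplied.

For vectors $U,F$ of polynomials of degree at most $r$, positivity on squares gives
$$(\tilde E\langle U,F\rangle)^2\le\tilde E\|U\|^2\;\tilde E\|F\|^2. \tag{5}$$

We use two results of Tropp (2012). His Corollary 3.3 states that $\mathbb E\operatorname{Tr}e^{H+X}\le\operatorname{Tr}e^{H+\log\mathbb Ee^X}$ for fixed symmetric $H$ and random symmetric $X$. For fixed symmetric matrices $A_i$ of size $D_0$ and $\eta>0$, we have $\log\mathbb Ee^{\eta\xi_iA_i}\preceq\eta^2A_i^2/2$. Iterating gives
$$\mathbb E\operatorname{Tr}\exp\Big(\eta\sum_i\xi_iA_i-\frac{\eta^2}2\sum_iA_i^2\Big)\le D_0.$$
Let $\lambda$ be the positive part of the top eigenvalue of $\sum_i\xi_iA_i-\frac\eta2\sum_iA_i^2$. Then $\mathbb Ee^{\eta\lambda}\le D_0+1$, so
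$$\sum_i\xi_iA_i\preceq\frac\eta2\sum_iA_i^2+\lambda I,\qquad \mathbb E\lambda\le\frac{\log(D_0+1)}\eta. \tag{6}$$

His Theorem 1.5 concerns fixed $D_1\times D_2$ matrices $G_i$ with $\|\sum_iG_iG_i^\top\|\le v$ and $\|\sum_iG_i^\top G_i\|\le v$. It gives $\mathbb P(\|\sum_i\xi_iG_i\|\ge u)\le(D_1+D_2)e^{-u^2/(2v)}$. Integrating,
$$\mathbb E\Big\|\sum_i\xi_iG_i\Big\|^2\le2v\big(1+\log(D_1+D_2)\big). \tag{7}$$

### A.2. Whitening

Set $u_i=2^{-1/2}(\mathbf K+I)^{1/2}e_i$ and $w_j=2^{1/2}(\mathbf K+I)^{-1/2}\theta_{\cdot j}$. Then
$$\theta_{ij}=\langle w_j,u_i\rangle,\qquad\|u_i\|\le1,\qquad\|w_j\|^2\le_2d. \tag{8}$$

**Lemma A.1.** *For each integer $s\ge0$ there are vectors $v_1,\dots,v_N\in\mathbb R^{N^s}$ with*
$$\sum_iv_iv_i^\top\preceq I,\qquad\|v_i\|^2\le\tau_s:=d^s/N,$$
*and with the following property. For every $\alpha$ with $|\alpha|=s$, some vector $U$ of polynomials of degree at most $s$ satisfies*
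$$\theta_i^\alpha=\langle U,v_i\rangle,\qquad(\theta_i^\alpha)^2\le_{2s}1,\qquad\|U\|^2\le_{2s}2N.$$

*Proof.* Put
$$H=\sum_iu_i^{\otimes s}(u_i^{\otimes s})^\top+Nd^{-s}I,\qquad v_i=H^{-1/2}u_i^{\otimes s}.$$
The two bounds on the $v_i$ follow from the two terms of $H$.

Let $W=\bigotimes_jw_j^{\otimes\alpha_j}$ and $U=H^{1/2}W$. Then $\langle U,v_i\rangle=\theta_i^\alpha$. By (4), $(\theta_i^\alpha)^2\le_{2s}1$ and $\|W\|^2\le_{2s}d^s$. Hence
$$\|U\|^2=\sum_i(\theta_i^\alpha)^2+Nd^{-s}\|W\|^2\le_{2s}2N.\qquad\square$$

### A.3. Proof of Theorem 3.2

All suprema are over $\mathcal P$. Write $|\alpha|=2s+q$ with $q\in\{0,1\}$.

**1st step. Polarization.** Factor $\theta_i^\alpha=a_ib_i'b_i''$ into monomials of degrees $q,s,s$. Lemma A.1 at degree $q$ gives $a_i=\langle\bar U,\bar v_i\rangle$. At degree $s$ it represents $b_i'$ and $b_i''$ with common vectors $v_i$.

Now $b_i'b_i''=(b_i^+)^2-(b_i^-)^2$, where $b_i^\pm=(b_i'\pm b_i'')/2$. By the parallelogram identity, each of the families $b^+$ and $b^-$ has the form
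$$b_i=\langle U,v_i\rangle,\qquad b_i^2\le_{2s}1,\qquad\|U\|^2\le_{2s}2N. \tag{9}$$
It suffices to prove the bound with constant 7 for $\sum_i\xi_ia_ib_i^2$.

**2nd step. Removing the leftover factor.** Let $\Gamma_{il}=\langle\bar v_i,\bar v_l\rangle$. Then $0\preceq\Gamma\preceq I$, and so
$$\|\Gamma e_l\|^2\le\Gamma_{ll}\le\tau_q. \tag{10}$$
Apply (5) to $\bar U$ and $\sum_i\xi_ib_i^2\bar v_i$. The diagonal terms in the squared norm of the second vector contribute at most $\sum_i\Gamma_{ii}\le d^q$, by (4) and (9). Therefore
$$\Big(\tilde E\sum_i\xi_ia_ib_i^2\Big)^2\le2N\big(d^q+\tilde EQ\big),\qquad Q=\sum_{i\ne l}\xi_i\xi_l\Gamma_{il}b_i^2b_l^2. \tag{11}$$
The polynomial $Q$ has degree at most $4s\le2r$.

**3rd step. Decoupling.** Let $\xi'$ be an independent copy of $\xi$, and put
$$Q'=\sum_{i,l}\xi_i\xi_l'\Gamma_{il}b_i^2b_l^2.$$
For a uniform subset $S\subseteq[N]$, the polynomial $Q$ is four times the average of its partial sum over $i\in S$, $l\notin S$. For fixed $S$, replacing $\xi_l$ by $\xi_l'$ leaves the law of this partial sum unchanged. The resulting sum is the conditional expectation of $Q'$ given $(\xi_i)_{i\in S}$ and $(\xi_l')_{l\notin S}$.

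The map $p\mapsto\sup\tilde Ep$ is convex and positively homogeneous. Two applications of Jensen's inequality give
$$\mathbb E\sup\tilde EQ\le4\,\mathbb E\sup\tilde EQ'. \tag{12}$$

**4th step. Offsetting by the variance.** Put
$$V_i=v_iv_i^\top,\qquad Y_i=\sum_l\xi_l'\Gamma_{il}V_l,\qquad A_i=V_i\otimes Y_i.$$
Then $Q'=(U\otimes U)^\top\big(\sum_i\xi_iA_i\big)(U\otimes U)$. By (4) and (9),
$$(U\otimes U)^\top A_i^2(U\otimes U)=\|v_i\|^2\,b_i^2\,\|Y_iU\|^2\ \le_{4s}\ \tau_s\|Y_iU\|^2,$$
and $\|U\otimes U\|^2\le_{4s}4N^2$. Also $\sum_i\tilde E\|Y_iU\|^2\le2N\|\sum_iY_i^2\|$.

Condition on $\xi'$ and apply (6), with $D_0=N^{2s}\le N^r$. A positive semidefinite form in $U\otimes U$ is a sum of squares. Thus every $\tilde E\in\mathcal P$ satisfies
$$\tilde EQ'\le\eta\tau_sN\,\Big\|\sum_iY_i^2\Big\|+4N^2\lambda,\qquad\mathbb E\lambda\le\Lambda/\eta. \tag{13}$$

**5th step. Bounding the remaining matrix.** Stack $Y_1,\dots,Y_N$ vertically into a matrix $G$. Then $\sum_iY_i^2=G^\top G$, and
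$$G=\sum_l\xi_l'G_l,\qquad G_l=(\Gamma e_l)\otimes V_l.$$
By (10) and $V_l^2\preceq\tau_sV_l$,
$$G_l^\top G_l\preceq\tau_q\tau_sV_l,\qquad G_lG_l^\top\preceq\tau_q\tau_s\,I\otimes V_l.$$
Since $\sum_lV_l\preceq I$, inequality (7) applies with $v=\tau_q\tau_s$. The dimensions sum to $N^{s+1}+N^s\le2N^r$. Hence $\mathbb E\|G\|^2\le2\tau_q\tau_s\Lambda$.

**6th step. Conclusion.** Insert this in (13) and optimize $\eta$:
$$\mathbb E\sup\tilde EQ'\le\Lambda\inf_{\eta>0}\Big(2\eta N\tau_q\tau_s^2+\frac{4N^2}\eta\Big)=4\sqrt2\,\Lambda\sqrt{N^3\tau_q\tau_s^2}=4\sqrt2\,\Lambda\,d^{|\alpha|/2}.$$
By (12), $d^q+\mathbb E\sup\tilde EQ\le24\Lambda d^{\bar r/2}$. By (11) and Jensen's inequality,
$$\mathbb E\sup\Big|\tilde E\sum_i\xi_ia_ib_i^2\Big|\le\sqrt{48N\Lambda d^{\bar r/2}}\le7\sqrt{N\Lambda d^{\bar r/2}}.\qquad\square$$

## B. Generalization Bounds

### B.1. Proof of Theorem 3.3

Attach its label to each of the $N$ inputs, including the test input. These pairs are i.i.d. and independent of $J$. The solution $\hat E$ of step 2 is a function of the pairs alone. By (1) and step 3,
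$$\mathbb E\,\mathcal E(\hat f)=\mathbb E\,\hat EL_J=\mathbb E\,\frac1{n_0}\sum_{i>n_0}\hat EL_i.$$

Evaluation at $\theta_i=\varphi(f(x_i))$ is almost surely feasible. Indeed, $\|g_j\|\le B$ implies $\theta_{\cdot j}\theta_{\cdot j}^\top\preceq B^2\mathbf K\preceq B^2(\mathbf K+I)$, which gives the second constraint in (3). The other constraints are immediate. The expected optimal value, divided by $n_0$, is therefore at most $\mathcal E(f)$. It follows that
$$\mathbb E\,\mathcal E(\hat f)-\mathcal E(f)\le\frac1{n_0}\,\mathbb E\sup_{\mathcal P}\sum_{i\le n_0}\tilde E[L_{n_0+i}-L_i].$$

Exchanging the pairs in positions $i$ and $n_0+i$ preserves their joint law. Its only effect on $\mathcal P$ is to exchange two rows of indeterminates. We may thus multiply the $i$-th summand by an independent uniform sign $\sigma_i$.

The terms in $c_0$ do not depend on $\tilde E$ and have mean zero. For each $\alpha$ and each half of the sample, condition on the data and apply Theorem 3.2. Use weights $\pm c_\alpha(y_i)/\max_y|c_\alpha(y)|$ on that half and zero on the other. The total is at most
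$$\frac{28\|L\|}{n_0}\sqrt{2n_0\Lambda d^{\bar r/2}}\le56\|L\|\sqrt{\Lambda d^{\bar r/2}/n}.$$
Finally, $N\le n+1$. $\square$

### B.2. Proof of Theorem 3.4

Both new feasible sets contain the evaluation at $f$ and behave like $\mathcal P$ under row exchanges. So Appendix B.1 applies, and only Theorem 3.2 needs replacing.

**Part (i).** Let $s=r/2$ and $d'=2d$. Pad the monomial to $r$ factors using the constant 1. With $u_i'=(u_i,1)/\sqrt2$, each factor has the form $\langle w,u_i'\rangle$ with $\|w\|^2\le_2d'$. Polarizing the factors in pairs gives $2^s$ signed terms $\prod_{m\le s}b_{im}^2$, where
$$b_{im}=\langle w_m',u_i'\rangle,\qquad b_{im}^2\le_21,\qquad\|w_m'\|^2\le_2d'.$$

Define the block-diagonal matrices
$$W_m=\operatorname{diag}\big(w_m'w_m'^\top/d',\ 1-\|w_m'\|^2/d'\big),\qquad X_i=\operatorname{diag}(d'u_i'u_i'^\top,\,0).$$
Each $W_m$ has trace one. It is a sum of terms $\pi\,vv^\top$ of degree at most two, with $v$ a vector of polynomials. Hence, for $\tilde E\in\mathcal P_\ell$, the matrix $W=\tilde E\bigotimes_mW_m^{\otimes\ell}$ is positive semidefinite with trace one.

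Let $\bar X_i$ be the average of the $\ell$ operators that apply $X_i$ to one of $\ell$ tensor factors. Then
$$\operatorname{Tr}(W_m^{\otimes\ell}\bar X_i)=b_{im}^2,\qquad\operatorname{Tr}(W_m^{\otimes\ell}\bar X_i^2)=\frac{d'\|u_i'\|^2}\ell b_{im}^2+\Big(1-\frac1\ell\Big)b_{im}^4\ \le_4\ 1+\frac{d'}\ell.$$
For $A_i=\bar X_i^{\otimes s}$, these relations and (4) give
$$\operatorname{Tr}(WA_i)=\tilde E\prod_mb_{im}^2,\qquad\operatorname{Tr}(WA_i^2)\le(1+d'/\ell)^s.$$

Take the trace of (6) against $W$, with $D_0=(N+2)^{s\ell}$, for both $\xi$ and $-\xi$. Optimizing $\eta$ bounds the Rademacher complexity by $c_r\sqrt{N\ell(1+d'/\ell)^s\log(N+2)}$. Since $\ell\le B^2$, the claim follows.

**Part (ii).** For actual arrays, (8) gives
$$\mathbb E\sup\Big|\sum_i\xi_i\theta_{ij}\Big|\le\sqrt d\;\mathbb E\Big\|\sum_i\xi_iu_i\Big\|\le\sqrt{dN}.$$
For products, use $ab=((a+b)^2-(a-b)^2)/4$. The map $u\mapsto u^2/4$ is 1-Lipschitz on $[-2,2]$. Coordinatewise 1-Lipschitz maps that vanish at zero increase the Rademacher complexity by a factor of at most two (Ledoux & Talagrand, 1991, Theorem 4.12). Induction on the degree gives the bound $c_r\sqrt{dN}$ for every monomial. $\square$

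## C. Lower Bounds

### C.1. The Hard Distributions

Identify two symbols of $[R]$ with $\pm1$. For $z\in\mathcal Y$, let $\bar z$ replace every other symbol by $+1$. For $y\in\{\pm1\}^M$, monotonicity gives $L(z,y)\ge L(\bar z,y)=h(\bar zy)$, where the product is coordinatewise.

Since $h$ has degree $r$, we may reorder the parts so that $\chi(y)=y_1\cdots y_r$ has a nonzero coefficient in $h$. Write this coefficient as $-\varsigma\beta$, with $\beta>0$ and $\varsigma=\pm1$. For $y$ uniform on $\{\pm1\}^M$,
$$\mathbb E[\chi(y)L(z,y)]=-\varsigma\beta\,\chi(z),\qquad z\in\{\pm1\}^M. \tag{14}$$

Given a planted equation $(x,t)$, draw $y$ uniformly from $\{y\in\{\pm1\}^M:\chi(y)=\varsigma t\}$. This does not use the secret. The resulting law $\rho_w^0$ has
$$\rho_w^0(y\mid x)=2^{-M}\big(1+\varsigma\varepsilon w_x\chi(y)\big).$$
By (14), the conditional risk of $z\in\{\pm1\}^M$ is $h_0-\beta\varepsilon w_x\chi(z)$, where $h_0$ is the mean of $h$. Therefore
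$$f_w(x)=(w_{x_1},\dots,w_{x_r},1,\dots,1)$$
is Bayes optimal.

Let $\rho_w$ be obtained from $\rho_w^0$ by replacing the label with $f_w(x)$ with probability $\nu\in(0,1/2]$. Since $h$ vanishes only at $(1,\dots,1)$, the Bayes predictor of $\rho_w$ is uniquely $f_w$. Under $\rho_w$, every $f$ satisfies
$$\mathcal E(f)-\mathcal E(f_w)\ \ge\ \beta\varepsilon\;\mathbb P\big(\chi(\bar f(x))\ne w_x\big). \tag{15}$$

For the kernel $K_0$, a function $c+\sum_mu_m(x_m)$ has squared norm at most $(r+1)(c^2+\sum_m\|u_m\|_2^2)$. Thus
$$\|\varphi(f_w)\|_{\mathcal G}^2\le(r+1)(rD+M-r)\le B_D^2,$$
and $\rho_w\in\mathcal D(B_D)$.

### C.2. Proof of Proposition 2.3

If some $\psi(f_w)$ has no representative in $\mathcal G'$, then $\mathsf N=\infty$ for $\rho_w$. Otherwise let $g_w$ be the representative of least norm.

Put $u=-\varsigma\,\mathbb E[\chi(y)\psi(y)]$, with $y$ uniform on $\{\pm1\}^M$. Compatibility and (14) give $g_w(x)^\top Au=\beta w_x$ on the support of $\rho_w$. By the reproducing property, the left side equals $\langle g_w,\Psi_x\rangle_{\mathcal G'}$, where $\Psi_x$ does not depend on $w$ and
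$$\|\Psi_x\|_{\mathcal G'}\le\kappa':=\kappa\|A\|\max_y\|\psi(y)\|_2.$$

Let $x$ range over the $T=\binom Dr$ increasing tuples. The corresponding signs $w_x$ are orthonormal for uniform $w$. Therefore
$$\beta T=\mathbb E_w\Big\langle g_w,\sum_xw_x\Psi_x\Big\rangle_{\mathcal G'}\le\max_w\|g_w\|_{\mathcal G'}\;\kappa'\sqrt T.$$
So $\mathsf N\ge\beta\sqrt T$ for some $\rho_w$. $\square$

### C.3. Proof of Proposition 4.1

Consider distributions with inputs $(i,1,\dots,1)$, $i\le D$, and labels $(\pm1,1,\dots,1)$. By monotonicity, any prediction can be replaced by one of these two labels without increasing its loss. The norm computation in Appendix C.1 shows that all these distributions belong to $\mathcal D(B_D)$.

Up to the positive factor $h(-1,1,\dots,1)$, the problem is binary classification over all classifiers on $D$ points. For a class of VC dimension $D$ containing the Bayes classifier, with $2\le D\le n$, the minimax expected excess risk is at least a universal constant times $\sqrt{D/n}$ (Devroye & Lugosi, 1995; see Massart & Nédélec, 2006, Section 1.2.1). $\square$

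### C.4. Proof of Theorem 4.3

Suppose that such a learner exists. Take
$$B=B_D,\qquad n=\lceil B^a\rceil,\qquad\varepsilon=\tfrac12B^{(r-\delta-a)/2},\qquad\nu=n^{-2},\qquad n'=\lceil160/\varepsilon^2\rceil.$$

**The test.** Given $n+n'$ equations, turn the first $n$ into training examples as in Appendix C.1. Run the learner at each of the other $n'$ inputs, with independent coins, and round its output to $\bar f(x)\in\{\pm1\}^M$. Answer "planted" if the average of $t\,\chi(\bar f(x))$ over these equations exceeds $\varepsilon/4$. The test runs in time polynomial in $D$.

**Null model.** The summands are independent uniform signs. By Chebyshev's inequality, the test errs with probability at most $16/(n'\varepsilon^2)\le1/10$.

**Planted model.** Fix $w$. Let $p$ be the probability that $\chi(\bar f(x))\ne w_x$, given the training sample. If the sample were drawn from $\rho_w$, then (15) and the assumed guarantee would give
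$$\mathbb Ep\le\frac{B^{r/2-\delta}}{\beta\varepsilon\sqrt n}\le\frac2\beta B^{-\delta/2}\longrightarrow0.$$
The actual sample is drawn from $\rho_w^0$, and the two sample laws differ by at most $n\nu=1/n$ in total variation. Hence $p\le1/4$ with probability $1-o(1)$.

Given such a sample, the summands are independent signs with mean $\varepsilon(1-2p)\ge\varepsilon/2$. Chebyshev's inequality bounds the overall error probability by $1/10+o(1)$.

Finally, for large $D$,
$$(n+n')\varepsilon^2\le B^{r-\delta}+161\le D^{r/2-\delta/3}.$$
This contradicts Hypothesis 4.2. When $a=r-\delta$, the bias is $1/2$. $\square$
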